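\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Compressed sensing from combinatorial designs\\ with optimal sampling rate and fewer random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jung, Kueng and Mixon showed that $O(s\log n)$ independent rows of a strength-four orthogonal array, or of a maximal set of mutually unbiased bases, permit uniform recovery of $s$-sparse vectors in dimension $n$. Choosing these rows takes $O(s\log^2 n)$ random bits. We select $O(s\log(en/s))$ rows of any such design of polynomial size with only $O(s\log(en/s))$ random bits, and prove that they have the restricted isometry property. This also removes a factor $\log s$ from the best published bit count known to us for restricted isometries with an optimal number of rows. For uniform recovery we go further. For every fixed $r$, sign matrices with $O(s\log n)$ rows can be generated from $O(s(\log 2s)^{1-1/r}(\log n)^{1/r})$ bits. This is $o(1)$ bits per measurement whenever $s=n^{o(1)}$. For $s\le(\log n)^{1-\alpha}$ the construction can be made deterministic and runs in polynomial time.
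\end{abstract}

\section{Introduction and main results}

\subsection{Motivation}

A random measurement matrix uses randomness in two ways. Each row is drawn from a large family, and different rows are drawn independently. Jung, Kueng and Mixon \cite{JKM} addressed the first of these. They replaced Bernoulli and Gaussian vectors by designs with $O(n^2)$ elements and retained uniform recovery from $Cs\log(2n)$ measurements. Their rows are still independent, so each one costs about $2\log_2 n$ random bits.

This paper removes the independence. We first lower the cost to a constant number of bits per row, for the same designs and with a stronger conclusion. The total is then comparable to the logarithm of the number of supports, which is where a union bound over supports stops being useful. We then show that uniform recovery at the optimal sampling rate remains possible below this point.

\subsection{Preliminaries on compressed sensing}

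Let $n\ge2$ and $1\le s\le n$. Vectors $a_1,\dots,a_m\in\CC^n$ define a matrix $A$ by $(Az)_i=\ip{a_i}{z}$, where $\ip{a}{z}=\sum_j\overline{a(j)}z(j)$. We call them the rows of $A$. Basis pursuit estimates $x$ from $y=Ax$ by solving
\begin{equation}\label{eq:bp}
\text{minimize } \|z\|_1 \quad\text{subject to } Az=y .
\end{equation}
Let $\sigma_s(x)$ be the $\ell_1$-distance from $x$ to the $s$-sparse vectors. Suppose that $A$ has the nullspace property
\begin{equation}\label{eq:nsp}
\|v_S\|_1\le\tfrac14\|v\|_1\qquad\text{for all } v\in\ker A,\ |S|\le s .
\end{equation}
Then every solution $z^\sharp$ of \eqref{eq:bp} obeys $\|z^\sharp-x\|_1\le4\sigma_s(x)$ \cite[Theorem 4.12]{FR}. In particular, all $s$-sparse vectors are recovered exactly.

The \emph{restricted isometry property} (RIP) of order $s$ with constant $\delta$ is the two-sided estimate
\begin{equation}\label{eq:rip}
(1-\delta)\|z\|_2^2\le\tfrac1m\|Az\|_2^2\le(1+\delta)\|z\|_2^2\qquad\text{for all $s$-sparse } z\in\CC^n .
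\end{equation}
It is the standard hypothesis for greedy and thresholding algorithms as well as for basis pursuit. Uniform recovery by \eqref{eq:bp} and the RIP with a small constant both require $m\ge cs\log(en/s)$ \cite[Chapter 10]{FR}.

Logarithms are natural unless indicated, and $C$ is an absolute constant that may change between occurrences. As in \cite{JKM}, a uniform choice among $N$ objects counts as $\log_2N$ random bits.

\subsection{Orthogonal arrays and mutually unbiased bases}

We use the three properties isolated in \cite{JKM}.

\begin{definition}
A list of $N$ vectors in $\CC^n$ is an \emph{admissible design} if all entries have modulus one and a uniformly chosen member $a$ obeys
\[
\E|\ip{a}{z}|^2=\|z\|_2^2,\qquad \E|\ip{a}{z}|^4\le3\|z\|_2^4\qquad\text{for all } z\in\CC^n .
\]
\end{definition}

A binary orthogonal array of strength four is a list of sign vectors in which any four coordinates are uniformly distributed. Dual BCH codes give explicit examples with $N=O(n^2)$ \cite{HSS}. Moments up to order four agree with those of independent signs. The second moment is therefore $\|z\|_2^2$, and the fourth is $2\|z\|_2^4+|\sum_jz(j)^2|^2-2\|z\|_4^4$. Every such array is admissible.

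Next, take $n+1$ mutually unbiased bases that include the standard basis. Discard the standard basis and multiply the other $N=n^2$ vectors by $\sqrt n$. The entries then have modulus one, and Parseval's identity gives the second moment. The 2-design property \cite{KR} gives the fourth moment $2\|z\|_2^4-\|z\|_4^4$. This family is admissible too. For primes $n\ge5$, the time-frequency shifts of the Alltop sequence are an example.

\subsection{Main results}

In the first two statements we assume $N\le n^{O(1)}$. The exponent affects only the running time and the constant in the bit count.

\begin{theorem}[RIP from pseudorandom rows of a design]\label{thm:rip}
Let $\delta\in(0,1)$ and $D\ge s\log(en/s)$. A polynomial-time algorithm selects
\[
m\le C\delta^{-2}D\quad\text{row indices using}\quad O\big(D\log(2/\delta)\big)\quad\text{random bits},
\]
with the following guarantee. For every admissible design of size $N$, the selected rows obey \eqref{eq:rip} with probability at least $1-(es)^{-D/s}\ge1-1/n$. The lower bound in \eqref{eq:rip} holds with probability at least $1-e^{-D}$.
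\end{theorem}

\begin{corollary}[CS from orthogonal arrays and mutually unbiased bases]\label{cor:cs}
Let $D\ge s\log(en/s)$. With $O(D)$ random bits, one can select $m\le CD$ rows of any admissible design in polynomial time so that \eqref{eq:nsp} holds with probability at least $1-e^{-D}$.
\end{corollary}

The corollary keeps the designs, the conclusion and the exponentially small failure probability of \cite[Theorems 1 and 2]{JKM}. It lowers the number of random bits from $s\log^2n$ to $s\log(en/s)$. We can save more by taking an orthogonal array in a smaller dimension and repeating its columns.

\begin{theorem}[CS with fewer random bits than measurements]\label{thm:few}
Fix an integer $r\ge2$ and put
\[
\Lambda=(\log 2s)^{1-1/r}(\log n)^{1/r}.
\]
A polynomial-time algorithm uses $O_r(s\Lambda)$ random bits and outputs $A\in\{\pm1\}^{m\times n}$ with $m=O_r(s\log n)$ that obeys \eqref{eq:nsp} with probability at least $1-e^{-\Lambda}$.

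A sign matrix of this size obeying \eqref{eq:nsp} can also be found deterministically in time $e^{O_r(s\Lambda)}\operatorname{poly}(n)$. In particular, for each fixed $\alpha\in(0,1)$ and all $s\le(\log n)^{1-\alpha}$, there is a deterministic polynomial-time construction with $O_\alpha(s\log n)$ rows.
\end{theorem}

For $s=n^{o(1)}$ the number of rows is optimal in order, and the number of bits per row is $O_r((\log 2s/\log n)^{1-1/r})=o(1)$.

The table compares these results with earlier uniform guarantees. It lists orders of magnitude for fixed $\delta$ and $2\le s\le n/2$.

\begin{center}
\begin{tabular}{llll}
\hline
Construction & Rows & Random bits & Guarantee\\ \hline
Independent design rows \cite{JKM} & $s\log n$ & $s\log^2n$ & recovery\\
Independent design rows, via \cite{LM} & $s\log(n/s)$ & $s\log(n/s)\log n$ & recovery\\
Fourier or Hadamard rows \cite{BIK} & $s\log(n/s)\log s$ & at least one per row & RIP\\
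Legendre symbol \cite{BFMM} & $s\log n\log^2s$ & $s\log n\log s$ & RIP\\
Kane and Nelson \cite{KN} & $s\log(n/s)$ & $s\log(n/s)\log(s\log(n/s))$ & RIP\\
Rao \cite{Rao} & $s\log(n/s)$ & $s\log(n/s)\log s$ & RIP\\ \hline
Theorem \ref{thm:rip} & $s\log(n/s)$ & $s\log(n/s)$ & RIP\\
Theorem \ref{thm:few} & $s\log n$ & $s(\log s)^{1-1/r}(\log n)^{1/r}$ & recovery\\ \hline
\end{tabular}
\end{center}

The optimal row count for recovery from independent rows is due, in the real case, to Lecu\'e and Mendelson \cite{LM}. Our concern is the amount of randomness. The closest result in that respect is Rao's, which uses almost independent entries and does not sample from a prescribed design. The entry for \cite{KN} is the count recorded in \cite{Rao}; the smaller expression quoted in \cite{JKM} appears to have a misplaced parenthesis. Constructions that pass through Johnson--Lindenstrauss embeddings face an entropy barrier of order $s\log(n/s)$ \cite{BFMM}. Theorem \ref{thm:rip} reaches that order, and Theorem \ref{thm:few} goes below it. Some assumption beyond isotropy is needed in Theorem \ref{thm:rip}, since already for independently sampled Walsh rows an extra factor $\log s$ is necessary \cite{BLLMR}.

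The deterministic constructions known to us use more rows. Codes give $O(s^2\log n)$ rows \cite{PR}, and explicit expanders give $s^{1+\alpha}\operatorname{polylog}(n)$ rows for recovery \cite{GUV,BGIKS}. K\"ummerle and Mixon \cite{KM} obtain explicit restricted isometries of order $m^{2/3-o(1)}$. Clum and Mixon \cite{CM} reduce randomness for the weaker, nonuniform recovery problem.

Theorem \ref{thm:few} has limitations. It does not assert the RIP, its failure probability is larger than that of Corollary \ref{cor:cs}, and it gives no further saving when $s$ is a fixed power of $n$. We do not know whether $o(m)$ bits suffice in that regime.

The proofs borrow several ideas. Charging corrections at all amplitudes to one potential is the descent method of Burstein, Iosevich and Krause \cite{BIK}. Truncation followed by smoothing comes from covariance estimation \cite{CG,AZ}. Xun and Zuckerman \cite{XZ} compose samplers with almost independent choices. Our sampler also uses sums of table entries indexed by an expander, as in \cite{Siegel}, and an operator estimate of the kind used in \cite{TaShma}. Encoding an index and then hashing its symbols is in the spirit of \cite{AEL,GLPS}. The main new ingredients are a sampler that is compatible with descent at every amplitude (Lemmas \ref{lem:sampler} and \ref{lem:peaks}) and a reduction of the ambient dimension that loses only a constant factor in the sampling rate (Section \ref{sec:few}).

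\section{Proofs}

We use two standard constructions.
\begin{itemize}
\item[(F1)] \emph{Small-bias strings} \cite{AGHP}. For $\beta\in(0,1/2]$, a random string in $\{0,1\}^M$ can be generated from $O(\log(M/\beta))$ bits, in time polynomial in $M$ and $\log(1/\beta)$, such that any $j$ positions take any given value with probability within $\beta$ of $2^{-j}$.
\item[(F2)] \emph{Expanders of every size} (see \cite{Alon}; add loops and take powers). For $\eta\in(0,1/2]$ and every $M$, one can construct in time $\operatorname{poly}(M/\eta)$ a regular multigraph on $M$ vertices whose degree is a power of two, at most $\eta^{-C}$, and whose transition matrix $G$ obeys $\|G-J\|\le\eta$. Here $J$ is the orthogonal projection onto the constant vectors.
\end{itemize}

\subsection{A substitute for independent rows}

Index the design by $\ZZ_N$, and let $\mu$ be the uniform measure on it. We identify functions and measures on $\ZZ_N$ with those on the design, and write $\nu f=\int f\,d\nu$. The row $a_i$ is the design vector with index $X_i$.

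\begin{definition}
Let $h\ge1$ be an integer and $0<\epsilon\le1/16$. A random sequence $X\in\ZZ_N^m$ is an \emph{$(h,\epsilon)$-sample} if there are a random variable $W$ and probability measures $\nu_1,\dots,\nu_m$ determined by $W$ with the following properties.
\begin{itemize}
\item[(S1)] If $|I|\le h$, the conditional law of $(X_i)_{i\in I}$ given $W$ lies between $1-\epsilon^h$ and $1+\epsilon^h$ times $\bigotimes_{i\in I}\nu_i$.
\item[(S2)] For all fixed $f_1,\dots,f_m:\ZZ_N\to[0,1]$,
\[
\Pr\Big[\Big|\frac1m\sum_{i=1}^m(\nu_if_i-\mu f_i)\Big|>\epsilon\Big]\le\epsilon e^{-h}.
\]
\end{itemize}
We write $\bar\nu=\frac1m\sum_i\nu_i$.
\end{definition}

Thus $W$ offers each row a pool of candidates. The pools jointly represent the design, and the choices within them are almost $h$-wise independent.

If $X$ is an $(h,\epsilon)$-sample and $X'$ is independent of $(X,W)$, then $X+X'$ is also an $(h,\epsilon)$-sample. To see this, adjoin $X'$ to $W$, translate $\nu_i$ by $X'_i$, and apply (S2) to the translated functions conditionally on $X'$. A sum of independent samples therefore has the properties of every summand.

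\begin{lemma}\label{lem:sampler}
If $m\ge2^{17}h$ is a power of two, an $(h,\epsilon)$-sample can be generated in time $\operatorname{poly}(N,m,1/\epsilon)$ from
\[
O\big((h+\log(N/\epsilon))\log(1/\epsilon)+\log m\big)
\]
random bits.
\end{lemma}

The proofs of this lemma and the next two are given in Section \ref{sec:add}.

\subsection{Restricted isometry from pseudorandom rows}

Let $m\ge16D$, and let $C_0$ be a sufficiently large absolute constant. Set
\begin{gather*}
\lambda=(m/D)^{1/4}\ge2,\qquad \tau_l=2^l\lambda,\qquad \mathcal L=\{l\ge0:\tau_l\le\sqrt s\},\\
h_l=\lceil C_0D2^{-l}\rceil,\qquad \epsilon_l=\tau_l^{-4},\qquad \gamma=(es)^{-D/s}.
\end{gather*}
Note that $e^{-D}\le\gamma\le1/(es)$. Our hypothesis on the row indices is
\begin{equation}\label{eq:hyp}
X\text{ is an $(h_l,\epsilon_l)$-sample for every } l\in\mathcal L\cup\{0\}.
\end{equation}
The variable $W$ may depend on $l$. Larger amplitudes $\tau_l$ require more accurate pools but geometrically less independence. Define the energy carried by the large measurements as
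\[
P(z)=\sum_{i=1}^m|\ip{a_i}{z}|^2\,\mathbf 1\{|\ip{a_i}{z}|>4\lambda\}.
\]

\begin{lemma}\label{lem:bulk}
Assume \eqref{eq:hyp}. With probability at least $1-e^{-3D}$, all $s$-sparse unit vectors obey
\[
-C\lambda^{-2}\le\tfrac1m\|Az\|_2^2-1\le C\lambda^{-2}+\tfrac2mP(z).
\]
\end{lemma}

\begin{lemma}\label{lem:peaks}
Assume \eqref{eq:hyp}. With probability at least $1-2s\gamma^3$, all $s$-sparse unit vectors obey $P(z)\le C\lambda^2D$.
\end{lemma}

Since $m=\lambda^4D$, the two lemmas give \eqref{eq:rip} with constant $C\sqrt{D/m}$. The failure probability is at most $3s\gamma^3\le\gamma$. The lower bound needs only Lemma \ref{lem:bulk}.

\subsection{Counting bits}

\begin{proof}[Proof of Theorem \ref{thm:rip}]
Let $m$ be the least power of two exceeding $C\delta^{-2}D$, with $C$ large. If $m\ge N$, take the whole design, which is an exact isometry. Otherwise, use Lemma \ref{lem:sampler} to generate independent $(h_l,\epsilon_l)$-samples for $l\in\mathcal L\cup\{0\}$, and add them modulo $N$. The sum obeys \eqref{eq:hyp}, so the preceding subsection gives both probability bounds.

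There are $O(\log(es))$ levels. We have $\log(1/\epsilon_l)=O((l+1)\log\lambda)$ and $1/\epsilon_l\le m^2\le N^2$. The running time is therefore polynomial, and the number of bits is at most
\[
C\sum_l(D2^{-l}+\log N)(l+1)\log\lambda\le C\big(D+\log N\log^2(es)\big)\log(2/\delta).
\]
Finally, $\log(en)\le\log(es)\log(en/s)$. This shows both that $\log N\log^2(es)=O(D)$ and that $\gamma\le1/n$.
\end{proof}

\subsection{Recovery guarantee for admissible designs}\label{sec:cs}

\begin{proof}[Proof of Corollary \ref{cor:cs}]
Apply Theorem \ref{thm:rip} with order $k=\min\{n,64s+1\}$, with $\delta=1/2$, and with $65D$ in place of $D$. We claim that the lower bound in \eqref{eq:rip} implies
\begin{equation}\label{eq:transfer}
\|v\|_2^2\le\frac2m\|Av\|_2^2+\frac{\|v\|_1^2}{64s}\qquad\text{for all } v\in\CC^n .
\end{equation}
This is immediate if $k=n$. Otherwise we follow \cite[Lemma 2.7]{LM}. For $v\ne0$, let $v'$ be the average of $k$ independent vectors, each equal to $\|v\|_1\frac{v(j)}{|v(j)|}e_j$ with probability $|v(j)|/\|v\|_1$. Every matrix $B$ with unit columns obeys
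\[
\E\|Bv'\|_2^2=(1-1/k)\|Bv\|_2^2+\|v\|_1^2/k .
\]
Since $v'$ is $k$-sparse, $\frac1m\|Av'\|_2^2\ge\frac12\|v'\|_2^2$. Taking expectations, with $B=A/\sqrt m$ and $B=I$, proves \eqref{eq:transfer}. Hence
\begin{equation}\label{eq:eighth}
\|v_S\|_1\le\sqrt s\,\|v\|_2\le\tfrac18\|v\|_1\qquad\text{for all } v\in\ker A,\ |S|\le s,
\end{equation}
which implies \eqref{eq:nsp}.
\end{proof}

\subsection{Recovery guarantee with fewer random bits than measurements}\label{sec:few}

We hash the coordinates into a smaller set in several ways and apply one design matrix to all the hashed vectors. The number of hash functions must be proportional to the factor by which the logarithm of the dimension drops.

Call a finite family of maps $(F_y)$ \emph{$(k,\epsilon)$-lossless} if $\E_y|F_y(S)|\ge(1-\epsilon)|S|$ for every set $S$ of size at most $k$, where $y$ is uniform. If two such families are composed with independent indices, their errors add.

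We need a weighted form of this property. Give nonnegative weights to at most $k$ points, and list the points by decreasing weight, with ties broken in a fixed way. Call a point \emph{hidden} by $y$ if an earlier point has the same image under $F_y$. Among the first $j$ points, at most $\epsilon j$ are hidden on average. Summation by parts gives
\begin{equation}\label{eq:hidden}
\E_y[\text{weight of the hidden points}]\le\epsilon\cdot[\text{total weight}].
\end{equation}

The next lemma enlarges the domain of a lossless family without increasing the number of maps.

\begin{lemma}\label{lem:code}
Let $g_y:\Sigma\to\Gamma$ be $(k,\epsilon)$-lossless, and let $c:U\to\Sigma^t$ be a code of minimum distance greater than $t/2$. Then the maps
\[
F_y(x)=\big(g_y(c_1(x)),\dots,g_y(c_t(x))\big)
\]
form a $(k,4\epsilon)$-lossless family.
\end{lemma}

\begin{proof}
Fix $S\subseteq U$ with $|S|\le k$. For each position $j$, give $u\in c_j(S)$ the weight $|\{x\in S:c_j(x)=u\}|$. Call $x\in S$ bad for $y$ if $c_j(x)$ is hidden at more than $t/4$ positions $j$. By \eqref{eq:hidden} and Markov's inequality, at most $4\epsilon|S|$ elements are bad on average. If $x\ne x'$ are not bad, then at some position their symbols differ and neither symbol is hidden. These two symbols have different images, so $F_y(x)\ne F_y(x')$.
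\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Set
\[
\epsilon=\frac1{128r},\quad b=\lceil2\log_2(2s)\rceil+512r,\quad \kappa=\Big\lceil\Big(\frac{\log_2n}{b}\Big)^{1/r}\Big\rceil,\quad d=\frac{24\kappa}{\epsilon},\quad n'=2^{b\kappa}.
\]
Then $\log_2n\le b\kappa^r=O_r(\log n)$, and $\Lambda\le\log n'=O_r(\Lambda)$, and $n'\ge4s^2$.

\emph{Step 1: one small lossless family.} Put $\ell=2b\kappa$. We sample maps $g_1,\dots,g_d:\{0,1\}^\ell\to\{0,1\}^b$. Suppose first that all their values are independent and uniform. Fix a set of size $j$, where $2\le j\le2s$, and reveal its $dj$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $2s2^{-b}\le2^{-b/2}$. Since $\epsilon b\ge4$, the probability of more than $\epsilon dj$ repeats is at most
\[
2^{dj}\,2^{-\epsilon bdj/2}\le2^{-\epsilon bdj/4}=2^{-3\ell j}.
\]
Now generate the tables from (F1) with $\beta=2^{-2sdb}$. The event involves at most $2sdb$ table bits, so its probability at most doubles. There are at most $2^{\ell j}$ sets of size $j$. Hence $(g_y)$ is $(2s,\epsilon)$-lossless except with probability $4\cdot2^{-4\ell}$. This step uses $O(\ell+sdb)=O_r(s\Lambda)$ bits.

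\emph{Step 2: reducing the dimension.} For $i=r,r-1,\dots,2$, let $t=\kappa^{i-1}$. Since $b\ge r$, we have $t\le2^\ell$. So there is a Reed--Solomon code over $\mathbb F_{2^\ell}$ of length $t$ and dimension $\lceil t/2\rceil$. It encodes $b\kappa^i$ bits and has distance greater than $t/2$. Lemma \ref{lem:code} yields a $(2s,4\epsilon)$-lossless family of $d$ maps
\[
\{0,1\}^{b\kappa^i}\longrightarrow\{0,1\}^{b\kappa^{i-1}}.
\]
The same $(g_y)$ serves for every $i$. Embed $[n]$ in $\{0,1\}^{b\kappa^r}$ and compose these families. We obtain a $(2s,1/32)$-lossless family of $d^{r-1}$ maps $F_y:[n]\to[n']$, with no additional randomness.

\emph{Step 3: the matrix.} Apply Corollary \ref{cor:cs} to a dual BCH array in dimension $n'$, with $D=s\log(en')$. This uses $O_r(s\Lambda)$ bits and gives a sign matrix $A'$ with $O(sb\kappa)$ rows. It obeys \eqref{eq:eighth} except with probability $1/(en')$. Define
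\[
A_{(y,i),x}=A'_{i,F_y(x)} .
\]
The number of rows is $O(d^{r-1}sb\kappa)=O_r(sb\kappa^r)=O_r(s\log n)$. The two failure probabilities sum to at most $1/n'\le e^{-\Lambda}$.

\emph{Step 4: the nullspace property.} We adapt the expander argument of \cite{BGIKS}. Let $v\in\ker A$. Split $[n]$ into consecutive blocks $S=S_0,S_1,\dots$ of size $s$ in order of decreasing $|v(x)|$; the last block may be shorter. Put $u_y(w)=\sum_{F_y(x)=w}v(x)$. Then $u_y\in\ker A'$ for every $y$, and $\|u_y\|_1\le\|v\|_1$. Give $x\in S$ the weight $|v(x)|$. By \eqref{eq:eighth} and the triangle inequality,
\[
\tfrac18\|v\|_1\ge\|(u_y)_{F_y(S)}\|_1\ge\|v_S\|_1-2\sum_{x\in S\text{ hidden}}|v(x)|-\sum_{x\notin S,\ F_y(x)\in F_y(S)}|v(x)| .
\]
By \eqref{eq:hidden}, the first sum has mean at most $\|v\|_1/32$. For $j\ge1$, the number of $x\in S_j$ in the second sum is at most $|S\cup S_j|-|F_y(S\cup S_j)|$, which has mean at most $s/16$. Each such $x$ obeys $|v(x)|\le\|v_{S_{j-1}}\|_1/s$. The second sum therefore has mean at most $\|v\|_1/16$. Averaging over $y$ gives $\|v_S\|_1\le\frac14\|v\|_1$, which is \eqref{eq:nsp}.

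\emph{Step 5: removing the randomness.} We used only that $(g_y)$ is lossless and that $A'$ obeys the lower bound in \eqref{eq:rip} of order $\min\{n',64s+1\}$ with $\delta=1/2$. The first condition can be checked by listing $e^{O_r(s\Lambda)}$ sets. The second amounts to testing $e^{O_r(s\Lambda)}$ integer matrices for positive semidefiniteness. Each object has $e^{O_r(s\Lambda)}$ seeds, so exhaustive search takes the stated time. If $s\le(\log n)^{1-\alpha}$, choose $r=\lceil2/\alpha\rceil$. Then $s\Lambda=o(\log n)$.
\end{proof}

\section{Extension to noisy measurements}

The matrices of Corollary \ref{cor:cs} retain the stability guarantee of \cite{JKM}. Take square roots in \eqref{eq:transfer} and use $\|v\|_1\le\sqrt s\|v_S\|_2+\|v_{S^c}\|_1$. This gives
\[
\|v_S\|_2\le\frac{1}{7\sqrt s}\|v_{S^c}\|_1+\frac{2}{\sqrt m}\|Av\|_2\qquad\text{for all } v\in\CC^n,\ |S|\le s .
\]
This is the robust nullspace property, and \cite[Theorem 4.22]{FR} turns it into the following error bound.

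\begin{corollary}
With probability at least $1-e^{-D}$, the matrix of Corollary \ref{cor:cs} has the following property. Whenever $\|y-Ax\|_2\le\eta$, every minimizer $z^\sharp$ of $\|z\|_1$ subject to $\|Az-y\|_2\le\eta$ obeys
\[
\|z^\sharp-x\|_2\le C\frac{\sigma_s(x)}{\sqrt s}+C\frac{\eta}{\sqrt m}.
\]
\end{corollary}

\section{Additional proofs}\label{sec:add}

\subsection{Proof of Lemma \ref{lem:sampler}}

Let $q$ be the least power of two with $q\ge1+h/\log(1/\epsilon)$. Then $2\le q\le4h$. Put
\[
\rho=2^{-16},\qquad L=\frac{q}{2\rho},\qquad d=\lceil3\log_2(1/\epsilon)\rceil,\qquad\eta=\epsilon^{24}/2 .
\]
Note that $L$ divides $m$. By (F2), choose a graph $H$ on $\{0,\dots,L-1\}$ with $\|H-J\|\le\rho$, and a graph $G$ on $\ZZ_N$ with $\|G-J\|\le\eta$.

A row number $i$ and a string $w$ of $b=O(d)$ bits describe a walk $v_1(i,w),\dots,v_d(i,w)$ on $H$ that starts at $i\bmod L$. For uniform $(i,w)$ this walk is stationary. Let $W$ consist of $d$ independent stationary walks $(V^j_0,\dots,V^j_{L-1})$ on $G$, one for each $1\le j\le d$. Define
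\[
Y(i,w)=\sum_{j=1}^dV^j_{v_j(i,w)}\in\ZZ_N .
\]
Independently of $W$, draw $(w_1,\dots,w_m)$ from (F1) with $\beta=2^{-bh}\epsilon^h$, and output $X_i=Y(i,w_i)$. Given $W$, let $\nu_i$ be the law of $Y(i,w)$ for uniform $w$.

Property (S1) follows from the choice of $\beta$. The walks cost $O(d(\log N+q\log(1/\epsilon)))$ bits, and the strings cost $O(\log m+h\log(1/\epsilon))$ bits. Since $q\log(1/\epsilon)\le2h+2\log(1/\epsilon)$, the total is as claimed.

For (S2), put $g_i=f_i-\mu f_i$ and $Z=\E_{i,w}\,g_i(Y(i,w))$. It suffices to prove $\E Z^q\le\epsilon^{2q}$, because then $\Pr[|Z|>\epsilon]\le\epsilon^q\le\epsilon e^{-h}$. Let $t_1,\dots,t_q$ be independent uniform pairs $(i,w)$, and let $i_p$ be the row number of $t_p$. Then
\begin{equation}\label{eq:moment}
\E Z^q=\E_{t_1,\dots,t_q}\,\E_W\prod_{p=1}^qg_{i_p}(Y(t_p)).
\end{equation}
Call $(t_1,\dots,t_q)$ \emph{good} if, for some $j$, at least $q/4$ vertices occur exactly once among $v_j(t_1),\dots,v_j(t_q)$.

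\emph{Most tuples are good.} For each $j$, at most $q/2$ vertices occur more than once. If the tuple is not good, there are therefore sets $U_1,\dots,U_d$ of size $q/2=\rho L$ such that $v_j(t_p)\in U_j$ for at least $3qd/4$ pairs $(p,j)$. Let $\Pi_j$ be the coordinate projection onto $U_j$. For $k\ge1$,
\[
\|\Pi_jH^k\Pi_{j'}\|\le\|\Pi_jJ\Pi_{j'}\|+\|H^k-J\|\le2\rho .
\]
So a stationary walk meets any $u$ prescribed constraints $v_j\in U_j$ with probability at most $(2\rho)^u$. A union bound over the sets and the pairs shows that a tuple fails to be good with probability at most
\[
\binom{L}{q/2}^d2^{qd}(2\rho)^{3qd/4}\le\Big(2(e/\rho)^{1/2}(2\rho)^{3/4}\Big)^{qd}\le2^{-qd}\le\epsilon^{3q}.
\]

\emph{Good tuples contribute little.} Fix a good tuple and a corresponding $j$, and condition on all walks other than $V^j$. The product in \eqref{eq:moment} becomes $\prod_{v=0}^{L-1}F_v(V^j_v)$ with $|F_v|\le1$. At least $q/4$ of the functions $F_v$ are translates of some $g_i$, and so have mean zero. View each $F_v$ as a diagonal matrix, and let $\phi$ be the constant unit vector. The conditional expectation equals
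\[
\ip{\phi}{GF_0GF_1G\cdots GF_{L-1}G\phi}.
\]
If $F_v$ has mean zero, then $JF_vJ=0$, and hence $\|GF_vG\|\le2\eta$. At least $q/8$ such positions $v$ have the same parity, and their factors $GF_vG$ do not overlap. The expectation therefore has modulus at most $(2\eta)^{q/8}=\epsilon^{3q}$.

Altogether, $\E Z^q\le2\epsilon^{3q}\le\epsilon^{2q}$. \qed

\subsection{Proof of Lemma \ref{lem:bulk}}

We use only level $l=0$, where $\epsilon_0=\lambda^{-4}$. Put $T=64\lambda^2$. For $\|\theta\|_2\le2$, define
\[
f_\theta(a)=\min\{|\ip{a}{\theta}|^2,T\},\qquad \Delta(\theta)=\Big|\frac1m\sum_if_\theta(a_i)-\mu f_\theta\Big| .
\]

\emph{Step 1: a fixed vector.} We show that
\begin{equation}\label{eq:over}
\E\big(\Delta(\theta)-C\lambda^{-2}\big)_+\le C\lambda^{-2}e^{-6D}.
\end{equation}
Write $f=f_\theta$. Admissibility gives $\mu f^2\le48$. Apply (S2) to $f/T$ and to $f^2/T^2$. Outside an event of probability $2\lambda^{-4}e^{-h_0}$, we get
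\[
|\bar\nu f-\mu f|\le64\lambda^{-2},\qquad\bar\nu f^2\le48+64^2 .
\]
Since $\Delta\le T$, the exceptional event contributes at most $128\lambda^{-2}e^{-h_0}$ to \eqref{eq:over}.

Condition on a value of $W$ outside this event. Let $Z=\frac1m\sum_i(f(a_i)-\nu_if)$ and $q=2\lceil3D\rceil\le8D\le h_0$. Under the product measure $\bigotimes_i\nu_i$, the moment form of Bernstein's inequality gives
\[
(\E Z^q)^{1/q}\le C\Big(\sqrt{q\,\bar\nu f^2/m}+qT/m\Big)\le C\lambda^{-2}.
\]
The variable $Z^q$ is an average of products, each of which involves at most $q$ rows and has modulus at most $T^q$. By (S1), passing to the true conditional law changes $\E Z^q$ by at most $\epsilon_0^{h_0}T^q\le(64\lambda^{-2})^q$. Thus $\E[Z^q\mid W]\le t^q$ with $t=C\lambda^{-2}$. Since $(|Z|-et)_+\le Z^q/(et)^{q-1}$, we obtain $\E[(|Z|-et)_+\mid W]\le et\,e^{-q}$. This proves \eqref{eq:over}.

\emph{Step 2: all sparse vectors.} Define a probability measure $\pi$ by choosing a uniform set $S$ of size $s$, and then a uniform point in the ball of radius two in $\CC^S$. By \eqref{eq:over} and Markov's inequality, with probability at least $1-e^{-3D}$,
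\[
\int\big(\Delta(\theta)-C\lambda^{-2}\big)_+\,d\pi(\theta)\le C\lambda^{-2}e^{-3D}.
\]
Assume this event. Let $z$ be a unit vector supported in a set $S$ of size $s$. Let $\xi$ be uniform in the unit ball of $\CC^S$, and put $\theta=z+\xi$. The law of $\theta$ is at most $4^s\binom ns\pi\le e^{3D}\pi$. Hence $\E_\xi\Delta(\theta)\le C\lambda^{-2}$.

Every design vector has $\|a_S\|_2^2=s$. Unitary invariance gives
\[
\E_\xi|\ip{a}{\xi}|^2=\E_\xi\|\xi\|_2^2=\frac{s}{s+1},\qquad \E_\xi|\ip{a}{\xi}|^4=\frac{2s^2}{(s+1)(s+2)}\le2 .
\]
As $\xi$ is centered, it follows that
\[
\tfrac1m\|Az\|_2^2-1=\E_\xi\big[\tfrac1m\|A\theta\|_2^2-\|\theta\|_2^2\big].
\]
Up to an error of at most $\E_\xi\Delta(\theta)$, the right side equals
\[
\frac1m\sum_i\E_\xi\big(|\ip{a_i}{\theta}|^2-T\big)_+\;-\;\E_\xi\,\mu\big(|\ip{a}{\theta}|^2-T\big)_+ .
\]
Both terms are nonnegative. The inequality $(u-T)_+\le u^2/(4T)$ bounds the second by $12/T$. For the first,
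\begin{align*}
\E_\xi\big(|\ip{a_i}{\theta}|^2-T\big)_+&\le\big(2|\ip{a_i}{z}|^2-T/2\big)_++\E_\xi\big(2|\ip{a_i}{\xi}|^2-T/2\big)_+\\
&\le2|\ip{a_i}{z}|^2\,\mathbf 1\{|\ip{a_i}{z}|>4\lambda\}+4/T .
\end{align*}
Averaging over $i$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:peaks}}

All $s$-sparse unit vectors belong to the convex set
\[
\mathcal K=\{x\in\CC^n:\|x\|_2\le1,\ \|x\|_1\le\sqrt s\}.
\]
Put $\Omega=\{\pm1,\pm\mathrm i\}$, and let $R_l(z)$ be the number of rows with $|\ip{a_i}{z}|>4\tau_l$. Since $|\ip{a_i}{z}|\le\sqrt s$,
\begin{equation}\label{eq:layers}
P(z)\le64\sum_{l\in\mathcal L}\tau_l^2R_l(z).
\end{equation}
We will approximate $z$ by points of $\mathcal K$ that depend on few rows, and then show that these points have few large measurements.

\emph{Step 1: descent.} We construct a map $M:\CC^n\to\mathcal K$, depending only on $n$ and $s$, with the following property. For any rows $a_1,\dots,a_m$ and any $s$-sparse unit vector $z$, there are multisets $\mathcal M_l$ of pairs $(i,\omega)\in[m]\times\Omega$, for $l\in\mathcal L$, such that
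\begin{equation}\label{eq:descent}
\max_i|\ip{a_i}{z-x_l(\mathcal M_l)}|\le2\tau_l,\qquad\sum_{l\in\mathcal L}\tau_l^2|\mathcal M_l|\le11D,
\end{equation}
where $x_l(\mathcal M)=M\big(\tau_l\sum_{(i,\omega)\in\mathcal M}\omega a_i\big)$.

Let $p'=2\log(en/s)$, and let $p\in(1,2]$ be its conjugate exponent. Define
\[
\Phi(x)=\frac{n^{2/p'}}{2(p-1)}\|x\|_p^2 .
\]
The inequality $\frac12(\|x+u\|_p^2+\|x-u\|_p^2)\ge\|x\|_p^2+(p-1)\|u\|_p^2$ holds for complex vectors \cite{BCL}. Together with $\|u\|_1\le n^{1/p'}\|u\|_p$, it shows that $\Phi$ is $1$-strongly convex with respect to $\|\cdot\|_1$. Moreover $\|z\|_p^2\le s^{1-2/p'}$, so
\[
\Phi(z)\le\tfrac12p's(n/s)^{2/p'}\le eD .
\]
Let $\Psi(y)=\max_{x\in\mathcal K}[\re\ip{y}{x}-\Phi(x)]$, and let $M(y)$ be the maximizer. By strong convexity, the objective at any $x\in\mathcal K$ is at most $\Psi(y)-\frac12\|x-M(y)\|_1^2$. Consequently,
\begin{equation}\label{eq:smooth}
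\Psi(y+u)\le\Psi(y)+\re\ip{u}{M(y)}+\tfrac12\|u\|_\infty^2 .
\end{equation}
The potential $\Psi(y)-\re\ip{y}{z}+\Phi(z)$ is nonnegative, and it equals $\Phi(z)$ at $y=0$.

Start at $y=0$ and process the levels in decreasing order. At level $l$, repeat the following step as long as some row has $|\ip{a_i}{z-M(y)}|>2\tau_l$. Choose $\omega\in\Omega$ with $\re\ip{\omega a_i}{z-M(y)}\ge\sqrt2\,\tau_l$, and add $\tau_l\omega a_i$ to $y$. By \eqref{eq:smooth}, this lowers the potential by at least $\tau_l^2/2$. The process therefore stops, and the numbers $t_l$ of steps obey $\sum_lt_l\tau_l^2\le2eD$.

Let $\mathcal M_l$ contain $2^{j-l}$ copies of the pair used in each step at each level $j\ge l$. Then $x_l(\mathcal M_l)$ is the value of $M(y)$ at the end of level $l$. Also,
\[
\sum_l\tau_l^2|\mathcal M_l|=\sum_jt_j\tau_j^2\sum_{l\le j}2^{l-j}\le4eD .
\]
This proves \eqref{eq:descent}.

\emph{Step 2: a uniform tail bound for the pools.} Fix $l\in\mathcal L$ and write $\tau=\tau_l$. Take $W$ and $\nu_i$ from level $l$ of \eqref{eq:hyp}. We show that, with probability at least $1-\gamma^3$,
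\begin{equation}\label{eq:tail}
\bar\nu\{a:|\ip{a}{x}|>2\tau\}\le8\tau^{-4}\qquad\text{for all } x\in\mathcal K .
\end{equation}
We use Maurey's empirical method. The set $\mathcal K$ lies in the convex hull of $0$ and the $4n$ points $\sqrt{2s}\,\omega e_j$. Let $\mathcal N$ consist of all averages of $k=\lceil192s\tau^{-2}\log\tau\rceil$ of these $4n+1$ points, with repetitions allowed. Since $2\le\tau\le\sqrt s$,
\[
\log|\mathcal N|\le\log\binom{4n+k}{k}\le k\log(5en\tau^2/s)\le CD\tau^{-2}\log^2\tau\le CD/\tau .
\]
Apply (S2) to the indicator of $\{a:|\ip{a}{x'}|>3\tau/2\}$ for each $x'\in\mathcal N$. For large $C_0$, the measures $\bar\nu$ and $\mu$ agree within $\tau^{-4}$ on all these sets, except with probability
\[
|\mathcal N|e^{-h_l}\le e^{-6D/\tau}\le e^{-6D/\sqrt s}\le\gamma^3 .
\]

Assume that they agree, and let $x\in\mathcal K$. Let $x'$ be the average of $k$ independent points drawn from a convex representation of $x$. For each fixed $a$, Hoeffding's inequality for the real and imaginary parts gives
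\[
\Pr_{x'}\big[|\ip{a}{x-x'}|>\tau/2\big]\le4e^{-k\tau^2/(32s)}\le\tau^{-4}.
\]
Hence some $x'\in\mathcal N$ obeys $(\mu+\bar\nu)\{|\ip{a}{x-x'}|>\tau/2\}\le2\tau^{-4}$. For this $x'$,
\begin{align*}
\bar\nu\{|\ip{a}{x}|>2\tau\}&\le\bar\nu\{|\ip{a}{x'}|>3\tau/2\}+2\tau^{-4}\\
&\le\mu\{|\ip{a}{x'}|>3\tau/2\}+3\tau^{-4}\le\mu\{|\ip{a}{x}|>\tau\}+5\tau^{-4}.
\end{align*}
The fourth moment bound now gives \eqref{eq:tail}.

\emph{Step 3: counting large measurements.} Condition on a value of $W$ for which \eqref{eq:tail} holds. Put
\[
\kappa_l=D8^{-l}\lambda^{-2}+D/s,\qquad\text{so that}\qquad1\le\kappa_l\le2D/\tau^2 .
\]
Fix an integer $k$ with $\kappa_l\le k\le11D/\tau^2$, and let $R=\lceil48\lambda^2k\rceil$. If $C_0\ge550$, then $k+R\le50\lambda^2k\le h_l$.

Fix a multiset $\mathcal M$ of size at most $k$, and let $I_0$ be the set of row numbers in it. The set $B=\{a:|\ip{a}{x_l(\mathcal M)}|>2\tau\}$ depends only on the rows in $I_0$. By \eqref{eq:tail}, it always obeys $m\bar\nu(B)\le8D16^{-l}$. Apply (S1) to $I_0\cup I$ for each set $I$ of $R$ other row numbers. The probability that at least $R$ rows outside $I_0$ lie in $B$ is at most
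\[
2\sup_B\sum_{|I|=R}\prod_{i\in I}\nu_i(B)\le2\Big(\frac{8eD16^{-l}}{R}\Big)^R\le2\cdot2^{-(l+1)R}.
\]
The supremum runs over the possible values of $B$, and the last step uses $R\ge48D8^{-l}$.

Since $k\le m$, the number of multisets of size at most $k$ is
\[
\binom{4m+k}{k}\le(5em/k)^k\le(5e\lambda^68^l)^k\le e^{3\lambda^2k(l+1)} .
\]
Take a union bound over $\mathcal M$ and then over $k$. The total failure probability is at most
\[
\sum_{k\ge\kappa_l}2e^{-30\lambda^2k(l+1)}\le4e^{-30\lambda^2\kappa_l(l+1)}\le4\gamma^{10}\le\gamma^3 .
\]
Here we used $\lambda^2\kappa_l(l+1)\ge(D/s)(s8^{-l}+l)$ and $\log(es)\le s8^{-l}+3l$.

We have $|\mathcal L|\le s$. So, with probability at least $1-2s\gamma^3$, the following holds for all $l\in\mathcal L$, all $k$ in the stated range and all multisets with $|\mathcal M|\le k$:
\begin{equation}\label{eq:count}
\big|\{i:|\ip{a_i}{x_l(\mathcal M)}|>2\tau_l\}\big|\le50\lambda^2k .
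\end{equation}

\emph{Step 4: summing the levels.} Assume \eqref{eq:count}. Given $z$, take the multisets from \eqref{eq:descent}, and put $k_l=\max\{|\mathcal M_l|,\lceil\kappa_l\rceil\}$. This number lies in the range allowed in Step 3. Every row counted by $R_l(z)$ obeys $|\ip{a_i}{x_l(\mathcal M_l)}|>2\tau_l$, so $R_l(z)\le50\lambda^2k_l$. Moreover,
\[
\sum_{l\in\mathcal L}\tau_l^2\kappa_l=D\sum_{l\in\mathcal L}2^{-l}+\frac Ds\sum_{l\in\mathcal L}\tau_l^2\le4D .
\]
Together with \eqref{eq:descent}, this gives $\sum_l\tau_l^2k_l\le19D$. Inserting these bounds into \eqref{eq:layers} yields $P(z)\le C\lambda^2D$. \qed

\end{document}
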